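\documentclass[10pt,reqno]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\II}{\mathbb I}
\newcommand{\I}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\e}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\RVL}{\operatorname{RVL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title[Learning of optimal structures with unbounded orders]{Real order total variation in image processing: learning of optimal structures with unbounded orders}
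\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Lu introduced the regularizers $\RVL$, together with a bilevel scheme which learns their weights, their Euclidean exponents and their two orders inside a fixed box. We remove the bounds on both orders, and we give a necessary and sufficient condition on order-dependent bounds for the weights under which the scheme has a solution for every training pair. If only the first weight is bounded, the condition in dimension $N\geq2$ is that this bound grow subexponentially with the auxiliary order. In dimension one no growth condition is needed. We also show that the original existence theorem requires a correction: it fails on the box as defined, and holds on the closure of that box.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $Q:=(0,1)^N$. In \cite{LL2}, Liu and Lu merged the real order total variation of \cite{LL1} (see also \cite{LLH}) and the total generalized variation of \cite{BKP} into the regularizer
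\begin{multline*}
\RVL_\theta(u):=\inf_{v_0,\dots,v_{k-1}}\Big\{\alpha_0|\nabla^{r_1}u-v_0|_{p_0}+\sum_{j=1}^{k-1}\alpha_j|\nabla v_{j-1}-v_j|_{p_j}\\
+\alpha_k\big[TV^s_{\ell^{p_k}}(v_{k-1})+\kappa\|\nabla v_{k-1}\|_{L^2(Q)}\big]\Big\}.
\end{multline*}
Here $|\cdot|_p$ is the total mass measured with the $\ell^p$ norm, and $\kappa>0$ is fixed. The parameter $\theta$ collects the weights $\alpha_j$, the exponents $p_j$, the \emph{primal order} $r_1=m-1+\sigma$ and the \emph{auxiliary order} $r_2=k+s$, where $m\geq2$ and $k\geq1$ are integers and $\sigma,s$ are the fractional parts. Given a clean image $u_c\in L^2(Q)$ and a corrupted image $u_\eta\in L^2(Q)$, their training scheme $\mathcal T$ reads
\begin{align}
&\text{Level 1.}\quad\theta_\T\in\operatorname{arg\,min}\big\{\|u_\theta-u_c\|_{L^2(Q)}^2:\ \theta\in\T\big\},\tag{$\mathcal T$-L1}\label{L1}\\
&\text{Level 2.}\quad u_\theta:=\operatorname{arg\,min}\big\{\|u-u_\eta\|_{L^2(Q)}^2+\RVL_\theta(u)+\kappa H^m(u):\ u\in H_0^m(Q)\big\},\tag{$\mathcal T$-L2}\label{L2}
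\end{align}
where $\kappa H^m$ is an $L^2$ penalty on $\nabla^mu$, called the Huber-regularization. The set $\T$ is the \emph{training ground}, and the infimum in \eqref{L1} is the \emph{minimum assessment value} (MAV). The main result of that article, \cite[Theorem 1.1]{LL2}, asserts that $\mathcal T$ has a solution when $\T$ is the box $\mathbb B_T$ given by $r_1,r_2\in[1,T]$ and $\alpha_j\in[0,T]$.

Box constraints also appear in the related results of Davoli and Liu \cite{DL}, who learn the order of a one dimensional $TGV$, and of Davoli, Fonseca and Liu \cite{DFL}. For regularizers of fixed order, unbounded weights are treated by De los Reyes, Sch\"onlieb and Valkonen \cite{DSV}, and by Liu and Sch\"onlieb \cite{LS}. Bredies, Carioni and Holler \cite{BCH} learn the weights of a regularizer built on a fixed finite graph. Davoli, Ferreira, Kreisbeck and Sch\"onberger \cite{DFKS} relax a scheme on a non-compact ground by adding the Mosco limits of its regularizers, provided these limits exist, and compute them for several one-parameter families. To our knowledge, no existence result covers a ground on which the order, and with it the number of weights, is unbounded.

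This article treats such grounds. We allow $\sigma,s\in[0,1]$, and, as in \cite{DSV}, we allow the value $+\infty$ for $\alpha_1,\dots,\alpha_k$. The added parameters are limits of the original ones, and they do not change the MAV (Remark \ref{rem_dense}). By a \emph{system of bounds} we mean a family $A=(A_{k,j})_{0\leq j<k}$ in $(0,+\infty]$ with $A_{k,0}<+\infty$ for each $k\geq1$. It defines the ground
\begin{equation}\label{ground}
\T_A:=\{\theta:\ \alpha_j\leq A_{k,j}\text{ for }0\leq j<k\},
\end{equation}
on which $r_1$ and $r_2$ range over all of $[1,+\infty)$. Our main result determines all the systems of bounds for which $\mathcal T$ is always solvable.

\begin{theorem}[see Theorems \ref{thm_exist} and \ref{thm_nec}]\label{main}
Let $A$ be a system of bounds.
\begin{enumerate}[1.]
\item Let $N\geq2$. The scheme $\mathcal T$ has a solution in $\T_A$ for every training pair if and only if
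\begin{equation}\label{G}
\lim_{k\to\infty}\ e^{-\e k}\min_{0\leq j<k}\frac{j!\,A_{k,j}}{\e^{j}}=0\qquad\text{for every }\e>0.
\end{equation}
If \eqref{G} fails, then for every nonzero $u_c\in C_c^\infty(Q)$ there is $u_\eta\in C_c^\infty(Q)$ for which the MAV is zero and is not attained.
\item If $N=1$, or if $r_1$ is restricted to integers, then $\mathcal T$ has a solution for every training pair, whether or not \eqref{G} holds.
\end{enumerate}
\end{theorem}

The solutions have finite orders: no point at infinity is added for $r_1$ or $r_2$. If only $\alpha_0$ is bounded, then \eqref{G} becomes
\[
\limsup_{k\to\infty}A_{k,0}^{1/k}\leq1 .
\]
Thus, of all the constraints defining $\mathbb B_T$, it suffices to keep $\alpha_0\leq T$. This one may be weakened to $\alpha_0\leq Te^{k/\log(k+1)}$, but for $N\geq 2$ not to $\alpha_0\leq Te^{\lambda k}$ with any $\lambda>0$. The larger ground gives a real gain, since there are smooth training pairs whose optimal orders exceed any given number (Proposition \ref{prop_large}).

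Some completion of the parameter set is unavoidable, even on a box. The Huber term changes its order when $r_1$ reaches an integer, and for this reason \cite[Theorem 1.1]{LL2} does not hold as stated.

\begin{theorem}[see Theorems \ref{thm_exist} and \ref{thm_box}]\label{main2}
For all $N\geq1$ and $T\geq2$ there is a training pair for which $\mathcal T$ has no solution in $\mathbb B_T$. On the closure of $\mathbb B_T$ it has a solution for every training pair.
\end{theorem}

Let us explain where \eqref{G} comes from. The regularizer vanishes at $u$ whenever $\nabla^{r_1}u$ is a polynomial of degree at most $k-2$. If $N=1$, or if $r_1$ is an integer, such images become dense as $k\to\infty$. In all other cases the only such image is $u=0$. We show that images for which $\nabla^{r_1}u$ is \emph{exponentially close} to a polynomial still become dense, if the exponential rate is allowed to be small. At a fixed rate, however, they are forced to vanish on a region next to the boundary. Exponentially large weights therefore produce in the limit a constraint on the support of $u$, which no member of the family reproduces.

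As in \cite{LL2}, we keep $\kappa>0$ and the zero boundary conditions throughout. The finiteness of each $A_{k,0}$ is a standing assumption, and we do not classify grounds which violate it.

Section \ref{sec2} fixes the definitions and treats the Level 2 problem. Section \ref{sec3} contains the $\Gamma$-convergence results and the existence theorem. The counterexamples are constructed in Section \ref{sec4}.

\section{Notations and preliminary results}\label{sec2}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(Q)$. The tensor of all derivatives of order $j$ is $\nabla^ju$, and $\nabla$ appends its index last. For a measure $\mu$ on $Q$ with $d$ entries, $|\mu|_p$ is its total mass with respect to the $\ell^p$ norm of the entries. Then
\begin{equation}\label{pp}
|\mu|_p\leq|\mu|_1\qquad\text{and}\qquad|\mu|_p\leq d^{|1/p-1/p'|}|\mu|_{p'}\quad\text{for all }p,p'\in[1,+\infty].
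\end{equation}
The $L^1$ norm of a tensor field is the sum of the $L^1$ norms of its entries. We denote by $\PP_n$ the scalar or tensor valued polynomials of total degree at most $n$, with $\PP_{-1}:=\{0\}$, and we set $Q_\rho:=(0,\rho)^N$ for $0<\rho\leq1$.

\subsection{Riemann-Liouville integrals and derivatives}
Let $\II_i^0$ be the identity, and for $0<\delta\leq1$ let
\[
\II_i^\delta w(x):=\frac1{\Gamma(\delta)}\int_0^{x_i}t^{\delta-1}w(x_1,\dots,x_i-t,\dots,x_N)\,dt .
\]
If $w$ is extended by zero, then $\II_i^\delta w=\mu_i^\delta*w$ in $Q$, where $\mu_i^\delta$ is a positive measure of mass $1/\Gamma(1+\delta)$ on the unit segment of the $i$-th axis. Since $\log\Gamma$ is convex and Euler's constant $\gamma=-\Gamma'(1)$ is less than $\log2$,
\begin{equation}\label{gamma}
\Gamma(1+\delta)\geq e^{-\gamma\delta}>2^{-\delta}.
\end{equation}
Hence $\II_i^\delta$ has norm at most $2$ on $L^1(Q_\rho)$ and on $L^2(Q)$.

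In one variable the fractional integrals form a strongly continuous semigroup on $L^p$, $1\leq p<\infty$ (\cite[Theorem 2.6]{SKM}). By dominated convergence the same holds for $\II_i^\delta$ on $L^2(Q)$, and by reflection for its adjoint. We also use that $\II_i^\delta$ maps $x_i^a$, $a\geq0$, to a positive multiple of $x_i^{a+\delta}$. In particular,
\begin{equation}\label{inv}
\II_i^\delta\PP_n=x_i^\delta\PP_n,\qquad\text{and}\qquad\II_i^\sigma\II_i^{1-\sigma}\partial_ih=h\quad\text{for }h\in H_0^1(Q).
\end{equation}

For $m\geq1$, $\sigma\in[0,1]$ and $u\in H_0^m(Q)$, the left-sided derivative of order $r=m-1+\sigma$ is
\[
\nabla^{m,\sigma}u:=c_\sigma\big(\II_i^{1-\sigma}\partial_i\nabla^{m-1}u\big)_{i=1}^N,\qquad c_\sigma:=(1-1/N)\sigma+1/N\in(0,1].
\]
The factor $c_\sigma$ is that of \cite[Section 2.2]{LL2}, so that $TV^r_{\ell^p}(u)=|\nabla^{m,\sigma}u|_p$ for $\sigma<1$. Note that $\nabla^{m,1}=\nabla^m$. By the strong continuity just recalled, if $\sigma_n\to\sigma$ and $u_n\to u$ strongly (respectively weakly) in $H_0^m(Q)$, then
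\begin{equation}\label{cont}
\nabla^{m,\sigma_n}u_n\to\nabla^{m,\sigma}u\quad\text{strongly (respectively weakly) in }L^2(Q).
\end{equation}

\subsection{The regularizer and its parameters}
\begin{define}\label{def_RVL}
Let $\Theta$ be the disjoint union, over the integers $m\geq2$ and $k\geq1$, of the spaces of all $\theta=(m,\sigma,k,s,\alpha,p)$ with
\[
\sigma,s\in[0,1],\qquad\alpha\in[0,+\infty)\times[0,+\infty]^k,\qquad p\in[1,+\infty]^{k+1},
\]
each with its product topology. For $\theta\in\Theta$ and $u\in H_0^m(Q)$ we set, with the convention $\infty\cdot0=0$,
\begin{equation}\label{RVL}
\RVL_\theta(u):=\inf\Big\{\sum_{j=0}^{k-1}\alpha_j|e_j|_{p_j}+\alpha_k\big[|\nabla^{1,s}v_{k-1}|_{p_k}+\kappa\|\nabla v_{k-1}\|\big]\Big\}.
\end{equation}
The infimum runs over tensor fields $v_0,\dots,v_{k-2}\in BV(Q)$ and $v_{k-1}\in H_0^1(Q)$, and
\[
e_0:=\nabla^{m,\sigma}u-v_0,\qquad e_j:=\nabla v_{j-1}-v_j\quad(1\leq j<k).
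\]
\end{define}

Choosing all $v_j=0$ shows that the seminorm $\RVL_\theta$ is continuous on $H_0^m(Q)$, with
\begin{equation}\label{triv}
\RVL_\theta(u)\leq\alpha_0|\nabla^{m,\sigma}u|_1 .
\end{equation}
More generally, let $0\leq j<k$ and $P\in\PP_{k-2}$, and suppose that $\nabla^{m,\sigma}u\in C^\infty(\bar Q)$. Take $v_i=\nabla^i\nabla^{m,\sigma}u$ for $i<j$ and $v_i=\nabla^iP$ for $i\geq j$. Then $v_{k-1}=0$, only $e_j$ can be nonzero, and we obtain
\begin{equation}\label{upper}
\RVL_\theta(u)\leq\alpha_j\big|\nabla^j(\nabla^{m,\sigma}u-P)\big|_1 .
\end{equation}

\begin{remark}[Comparison with \cite{LL2}]
In \cite{LL2} the Huber term of the last auxiliary field is treated as a seminorm, and we do likewise. For the Huber term of $u$ we cover both natural readings, by setting
\[
H^m(u):=\|\nabla^mu\|^q\qquad\text{with a fixed }q\in\{1,2\}.
\]
For $k=1$, \cite[Section 3.3]{LL2} has $sv_0$ in place of $v_0$. This makes no difference if $s>0$, and amounts to $\alpha_1=+\infty$ if $s=0$. So $\mathbb B_T\subset\Theta$ consists of the parameters with $\sigma,s<1$, $r_1,r_2\leq T$ and all $\alpha_j\leq T$, except that $\alpha_1=+\infty$ when $r_2=1$. Its closure in $\Theta$ is compact.
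\end{remark}

\subsection{Stability of the Level 2 problem}
Until the end of Section \ref{sec3} we allow an arbitrary bounded linear operator $K$ on $L^2(Q)$ in the fidelity term, so that the existence results also apply to deblurring and inpainting. For $f\in L^2(Q)$ let
\[
\I_\theta(u):=\|Ku-f\|^2+\RVL_\theta(u)+\kappa H^m(u),\qquad u\in H_0^m(Q).
\]
Problem \eqref{L2} is the case $K=\mathrm{Id}$, $f=u_\eta$. The functional $\I_\theta$ is convex and continuous. It is coercive by the Poincar\'e inequality
\begin{equation}\label{poinc}
\pi\|\nabla^lu\|\leq\|\nabla^{l+1}u\|\qquad(u\in H_0^m(Q),\ 0\leq l<m),
\end{equation}
so it has a minimizer $u_\theta(f)$.

The minimizer is unique. For $q=2$ this follows from strict convexity. For $q=1$, comparing two minimizers with their midpoint shows that they have the same image under $K$, and that one is a multiple of the other. If they were different, both would lie in $\ker K$, and comparison with $0$ would force both to vanish. Comparison with $0$ also gives
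\begin{equation}\label{apriori}
\kappa H^m(u_\theta(f))\leq\|f\|^2 .
\end{equation}

The next lemma is the usual convergence of minimizers under $\Gamma$-convergence, made uniform in the datum.

\begin{lemma}\label{lem_stab}
Let $\theta_n,\theta\in\Theta$ have the same $m$, and assume the following.
\begin{enumerate}
\item[{\rm(LI)}] If $u_n\wto u$ in $H_0^m(Q)$, then $\RVL_\theta(u)\leq\liminf_n\RVL_{\theta_n}(u_n)$.
\item[{\rm(RS)}] Each $w$ in some dense subset of $H_0^m(Q)$ is the strong $H_0^m$ limit of a sequence $w_n$ with $\limsup_n\RVL_{\theta_n}(w_n)\leq\RVL_\theta(w)$.
\end{enumerate}
Then, for every $M>0$,
\begin{equation}\label{unif}
\lim_{n\to\infty}\ \sup_{\|f\|\leq M}\|u_{\theta_n}(f)-u_\theta(f)\|=0 .
\end{equation}
\end{lemma}

\begin{proof}
Both assumptions pass to subsequences, and both hold for the constant sequence $\theta$. By weak compactness of the ball it is therefore enough to show that $f_n\wto f$ in $L^2(Q)$ implies $u_n:=u_{\theta_n}(f_n)\to u_\theta(f)$ in $L^2(Q)$.

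The function $u_n$ minimizes
\[
F_n(w):=\|Kw\|^2-2\langle Kw,f_n\rangle+\RVL_{\theta_n}(w)+\kappa H^m(w).
\]
Define $F$ in the same way from $\theta$ and $f$. By \eqref{apriori}, every subsequence of $u_n$ has a further subsequence converging to some $u$, weakly in $H_0^m(Q)$ and strongly in $L^2(Q)$. Along it, for $w$ and $w_n$ as in (RS),
\[
F(u)\leq\liminf_nF_n(u_n)\leq\limsup_nF_n(w_n)\leq F(w).
\]
As $F$ is continuous, $u$ minimizes $F$, that is, $u=u_\theta(f)$.
\end{proof}

\section{Generalization of the training ground and $\Gamma$-convergence}\label{sec3}

This section proves the existence statements of Theorems \ref{main} and \ref{main2} in the following stronger form.

\begin{theorem}\label{thm_exist}
Let $A$ be a system of bounds, and let $\T$ be one of the following:
\begin{enumerate}[{\rm(a)}]
\item $\T_A$, where $A$ satisfies \eqref{G};
\item $\T_A$, where $N=1$;
\item $\{\theta\in\T_A:\ \sigma\in\{0,1\}\}$;
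\item a nonempty compact subset of $\Theta$.
\end{enumerate}
Let $M>0$. Then every sequence in $\T$ has a subsequence $\theta_n$ which satisfies \eqref{unif} for some $\theta\in\T$. In particular, $\mathcal T$ has a solution in $\T$ for every training pair.
\end{theorem}

We examine in turn sequences with bounded orders, with $k\to\infty$, and with $m\to\infty$.

\subsection{Bounded orders}
The arguments of this subsection adapt known ones: see \cite[Proposition 1]{PV} for vanishing weights, \cite[Section 3]{DFL} for the compactness of auxiliary fields, and \cite{LS,LL2} for varying exponents.

\begin{proposition}\label{prop_block}
Let $\theta\in\Theta$.
\begin{enumerate}[1.]
\item If $\theta_n\to\theta$ in $\Theta$, then {\rm(LI)} and {\rm(RS)} hold.
\item If some weight of $\theta$ is zero, then $\RVL_\theta\equiv0$. If none is, then $\RVL_\theta(u)=0$ implies $\nabla^{m,\sigma}u\in\PP_{k-2}$.
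\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $m$ and $k$ do not depend on $n$.

\underline{Case 1:} $\alpha_j=0$ for some $j\in\{0,\dots,k\}$. Let $w\in H_0^m(Q)$, and let $\psi\in C_c^\infty(Q)$ be a tensor field. Taking $v_i=\nabla^i\psi$ for $i<j$ and $v_i=0$ for $i\geq j$, we get
\[
\RVL_{\theta_n}(w)\leq\alpha_{0,n}|\nabla^{m,\sigma_n}w-\psi|_1+\alpha_{j,n}C(\psi).
\]
By \eqref{cont} the right-hand side tends to $\alpha_0|\nabla^{m,\sigma}w-\psi|_1$, which is arbitrarily small for suitable $\psi$. So $\RVL_{\theta_n}(w)\to0$. For the constant sequence this gives $\RVL_\theta\equiv0$, and (LI) and (RS) follow.

\underline{Case 2:} all $\alpha_j>0$. For (RS) take $w_n=w$, and fix fields $v_j$ for which the sum in \eqref{RVL} is finite at $\theta$. A term with $\alpha_j=+\infty$ has $j\geq1$, and its fields satisfy $e_j=0$ (if $j<k$) or $v_{k-1}=0$ (if $j=k$). It therefore vanishes for every $n$. The other terms converge by \eqref{pp} and \eqref{cont}. Taking the infimum over the fields gives (RS).

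For (LI) we may assume that $\RVL_{\theta_n}(u_n)$ has a finite limit. Choose fields $v_j^n$ within $1/n$ of the infimum. The weights stay away from zero, so $|e_j^n|_1$ and $\|\nabla v^n_{k-1}\|$ are bounded. From
\[
v_0^n=\nabla^{m,\sigma_n}u_n-e_0^n,\qquad v_j^n=\nabla v_{j-1}^n-e_j^n
\]
we see, by induction on $j$, that $\int_Qv_j^n\phi\,dx$ is bounded for each $\phi\in C_c^\infty(Q)$. Fix $\phi$ with integral one. The Poincar\'e inequality $\|v-\int_Qv\phi\,dx\|_{L^1(Q)}\leq C|\nabla v|_1$ and the identity $\nabla v^n_{j-1}=e_j^n+v_j^n$ now show, by descending induction, that each $v_j^n$ is bounded in $BV(Q)$.

Along a subsequence, $v_j^n\to v_j\in BV(Q)$ in $L^1(Q)$, and $v_{k-1}^n\wto v_{k-1}$ in $H_0^1(Q)$. By \eqref{pp} and \eqref{cont}, the factor multiplying each weight in \eqref{RVL} is lower semicontinuous along this subsequence. If $\alpha_j=+\infty$, that factor tends to zero, so it vanishes for the limit fields. Hence the sum in \eqref{RVL} for the limit fields is at most $\lim_n\RVL_{\theta_n}(u_n)$. This proves (LI).

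Applied to constant sequences, the last argument shows that the infimum in \eqref{RVL} is attained. If it is zero, then $v_j=\nabla^j\nabla^{m,\sigma}u$ for all $j$ and $v_{k-1}=0$. Hence $\nabla^{m,\sigma}u\in\PP_{k-2}$.
\end{proof}

\begin{remark}\label{rem_dense}
The parameters with $\sigma,s\in(0,1)$ and finite weights all belong to the family of \cite{LL2}, and they are dense in $\T_A$. By Proposition \ref{prop_block} and Lemma \ref{lem_stab}, they yield the same MAV as $\T_A$.
\end{remark}

\subsection{Unbounded auxiliary order}
A nonzero test function is not analytic, so it cannot be approximated by polynomials at an exponential rate. The recovery sequence must therefore move with $k$. We build it from Weierstrass' method of Gaussian smoothing followed by Taylor truncation, and from the cut-off functions of Ehrenpreis (see \cite[Section 1.4]{H}).

\begin{proposition}\label{prop_exp}
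Let $m\geq2$ and $w\in C_c^\infty(Q)$. There are constants $C,c>0$ and functions $w_{k,j}\in C_c^\infty(Q)$, for $k\geq2$ and $0\leq j<k$, with the following properties.
\begin{enumerate}[1.]
\item $\max_j\|w_{k,j}-w\|_{H^m(Q)}\to0$ as $k\to\infty$.
\item For every $\theta\in\Theta$ with these values of $m$ and $k$,
\begin{equation}\label{expo}
\RVL_\theta(w_{k,j})\leq\alpha_j\,C^{j+1}j!\,e^{-ck}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
All constants depend only on $w$, $m$ and $N$.

\underline{Step 1: construction.} Fix $\delta>0$ with $5\delta<\dist(\supp w,\partial Q)$, and let $U_a$ be the open $a$-neighborhood of $\supp w$. Let $\chi_n$ be the indicator function of $U_{4\delta}$, convolved $n$ times with a standard mollifier of radius $\delta/n$. Then $\chi_n\in C_c^\infty(Q)$, $0\leq\chi_n\leq1$, and $\chi_n=1$ on $U_{3\delta}$. Putting at most one derivative on each mollifier gives
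\[
|\partial^\beta\chi_n|\leq(Cn)^{|\beta|}\qquad\text{for }|\beta|\leq n.
\]
Let $G_t(x):=(t/\pi)^{N/2}e^{-t|x|^2}$. Its entire extension satisfies $|G_t(x+iy)|=G_t(x)e^{t|y|^2}$. We set
\[
t:=\frac k{32N},\qquad n:=m+j,\qquad W:=w*G_t,\qquad w_{k,j}:=\chi_nW .
\]

Let $x\in\R^N\setminus U_{3\delta}$, and let $z\in\mathbb C^N$ satisfy $|z-x|\leq\delta$. Then $\operatorname{Re}z$ has distance at least $2\delta$ from $\supp w$, and $|\operatorname{Im}z|\leq\delta$. Therefore
\[
|W(z)|\leq Ct^{N/2}e^{-3\delta^2t}\leq Ce^{-\delta^2t}.
\]
Cauchy's estimates give $|\partial^\beta W(x)|\leq C(Cn)^{|\beta|}e^{-\delta^2t}$ for $|\beta|\leq n$. Since $1-\chi_n$ vanishes on $U_{3\delta}$, the Leibniz rule yields
\begin{equation}\label{cut}
\|\partial^\beta(W-w_{k,j})\|_{L^\infty(\R^N)}\leq C(Cn)^{|\beta|}e^{-\delta^2t}\qquad\text{for }|\beta|\leq n.
\end{equation}
For $|\beta|\leq m$ the right-hand side tends to zero uniformly in $j$, because $n\leq m+k$. Moreover $W\to w$ in $H^m(\R^N)$. This proves Assertion 1.

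\underline{Step 2: removal of the cut-off.} In $Q$, each entry of $\nabla^{m,\sigma}w_{k,j}$ is a smooth function of the form $c_\sigma\mu_i^{1-\sigma}*\partial^\beta w_{k,j}$ with $|\beta|=m$. We compare it with
\[
F:=c_\sigma\mu_i^{1-\sigma}*\partial^\beta W=h*G_t,\qquad h:=c_\sigma\mu_i^{1-\sigma}*\partial^\beta w .
\]
The mass of $\mu_i^{1-\sigma}$ is at most $2$, and $n^n\leq e^nn!\leq(2e)^nm!\,j!$. So by \eqref{cut}, the derivatives of order $j$ of the difference are bounded by $C^{j+1}j!\,e^{-\delta^2t}$.

\underline{Step 3: truncation.} The function $h$ is bounded uniformly in $\sigma$. Hence $F$ is entire, with $|F(z)|\leq Ce^{t|z|^2}$. Write $F=\sum_lF_l$, with $F_l$ homogeneous of degree $l$. If $|z|\leq2\sqrt N$, then $|F(\tau z)|\leq Ce^{16Nt}=Ce^{k/2}$ for all complex $\tau$ with $|\tau|\leq2$, and so $|F_l(z)|\leq Ce^{k/2}2^{-l}$. The polynomial $P:=\sum_{l\leq k-2}F_l$ thus satisfies
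\[
|F(z)-P(z)|\leq Ce^{k/2}2^{-k}\leq Ce^{-k/6}\qquad\text{for }|z|\leq2\sqrt N.
\]
This ball contains the unit polydisc around each point of $Q$. By Cauchy's estimates, the derivatives of order $j$ of $F-P$ are bounded in $Q$ by $Cj!\,e^{-k/6}$.

We add the bounds of Steps 2 and 3 over the $N^{m+j}$ entries and apply \eqref{upper}. This gives \eqref{expo} with $c:=\min\{1/6,\delta^2/(32N)\}$.
\end{proof}

\begin{proposition}\label{prop_deep}
Let $\T$ be as in {\rm(a)}, {\rm(b)} or {\rm(c)} of Theorem \ref{thm_exist}. Let $\theta_n\in\T$ have a fixed $m$, with $k_n\to\infty$ and $\sigma_n\to\sigma$. Then {\rm(LI)} and {\rm(RS)} hold for every $\theta$ with the same $m$ and with $\alpha_0=0$.
\end{proposition}

\begin{proof}
Since $\RVL_\theta\equiv0$, only (RS) needs a proof.

\underline{Case (a).} Let $w\in C_c^\infty(Q)$, take $C$ and $c$ from Proposition \ref{prop_exp}, and put $\e:=\min\{c,1/C\}$. Let $j_n$ attain the minimum in \eqref{G} for $k=k_n$. Then $w_{k_n,j_n}\to w$ in $H_0^m(Q)$, and
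\[
\RVL_{\theta_n}(w_{k_n,j_n})\leq Ce^{-\e k_n}\e^{-j_n}j_n!\,A_{k_n,j_n}\to0 .
\]

\underline{Cases (b) and (c).} Let $\omega_\sigma(x):=\prod_ix_i^{m+\sigma}(1-x_i)^m\in C^m(\bar Q)$. The products $\omega_\sigma P$, with $P$ a polynomial, belong to $H_0^m(Q)$. They are dense there, because for $w\in C_c^\infty(Q)$ the function $w/\omega_\sigma$ is a limit of polynomials in $C^m(\bar Q)$.

Fix $P$. By dominated convergence, $\omega_{\sigma_n}P\to\omega_\sigma P$ in $H_0^m(Q)$. Moreover, $\nabla^{m,\sigma_n}(\omega_{\sigma_n}P)$ is a polynomial whose degree is bounded in $n$. This is clear in case (c). In case (b) it holds because $\II_1^{1-\sigma_n}$ maps $x^{\sigma_n+l}$ to a multiple of $x^{l+1}$. By \eqref{upper} with $j=0$, we get $\RVL_{\theta_n}(\omega_{\sigma_n}P)=0$ for large $n$.
\end{proof}

\subsection{Unbounded primal order and existence of solutions}

\begin{proof}[Proof of Theorem \ref{thm_exist}]
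Case (d) follows from Proposition \ref{prop_block} and Lemma \ref{lem_stab}. In cases (a)--(c), a subsequence falls into one of the following situations.

\underline{Case 1:} $m_n$ and $k_n$ are constant. As $A_{k,0}<+\infty$, the sequence lies in a compact subset of $\T$, and (d) applies.

\underline{Case 2:} $m_n$ is constant, $k_n\to\infty$, and $\sigma_n$ converges. The ground contains a parameter with this $m$ and with $\alpha_0=0$. We conclude by Proposition \ref{prop_deep} and Lemma \ref{lem_stab}.

\underline{Case 3:} $m_n\to\infty$. By \eqref{poinc} and \eqref{apriori},
\[
\sup_{\|f\|\leq M}\|u_{\theta_n}(f)\|\leq\pi^{-m_n}(M^2/\kappa)^{1/q}\to0 .
\]
It remains to find $\theta\in\T$ with $u_\theta(f)=0$ whenever $\|f\|\leq M$. Take $m\geq N+1$, $\sigma=1$, $k=1$, $\alpha=(A_{1,0},+\infty)$ and $p_0=1$, so that $\RVL_\theta(u)=A_{1,0}|\nabla^mu|_1$. Every $h\in C_c^\infty(Q)$ satisfies $2\|h\|_{L^1}\leq\|\partial_1h\|_{L^1}$ and $\|h\|_{L^\infty}\leq\|\partial_1\cdots\partial_Nh\|_{L^1}$. Hence $|\nabla^mu|_1\geq2^{m-N}\|u\|$ on $C_c^\infty(Q)$, and by density on $H_0^m(Q)$. It follows that
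\[
\I_\theta(u)-\I_\theta(0)\geq\big(2^{m-N}A_{1,0}-2M\|K\|\big)\|u\|,
\]
which is nonnegative once $m$ is large.

Finally, we apply \eqref{unif} with $M>\|u_\eta\|$ to a minimizing sequence for \eqref{L1}. The resulting $\theta$ is a solution.
\end{proof}

\begin{remark}
Since \eqref{unif} is uniform in $f$, the same proof gives a solution when the loss is averaged over a finite training set, or over a probability distribution of training pairs with bounded support.
\end{remark}

\section{Counterexamples and insights}\label{sec4}

From now on $K=\mathrm{Id}$ and $f=u_\eta$. All our examples have MAV equal to zero, so we need to know when $u_\theta=u_c$. In that case $t\mapsto\I_\theta(tu_c)$ is minimal at $t=1$, and differentiation gives
\begin{equation}\label{scal}
\RVL_\theta(u_c)+q\kappa H^m(u_c)=2\langle u_\eta-u_c,u_c\rangle .
\end{equation}

\subsection{A family of training pairs}
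We prescribe a subgradient at the clean image, as is done in source conditions (see \cite{BO}). Let $u_c\in H_0^2(Q)\cap C^\infty(\bar Q)$ and $g\in C_c^\infty(Q)$ be nonzero, with $\langle g,u_c\rangle=0$. Set
\begin{equation}\label{pair}
\zeta:=q\kappa\|\nabla^2u_c\|^{q-2}\Delta^2u_c,\qquad u_\eta:=u_c+\tfrac12(\zeta+g),\qquad E:=\|u_c-u_\eta\|^2+\kappa H^2(u_c).
\end{equation}
Then $\langle\zeta,\cdot\rangle$ is the derivative at $u_c$ of the convex functional $\kappa H^2$ on $H_0^2(Q)$.

\begin{lemma}\label{lem_pair}
For the pair \eqref{pair} and any $\theta\in\Theta$, the following hold.
\begin{enumerate}[1.]
\item If $m=2$ and $\RVL_\theta\geq\langle g,\cdot\rangle$ on $H_0^2(Q)$, then $\|u_\theta-u_c\|^2\leq\I_\theta(w)-E$ for all $w\in H_0^2(Q)$.
\item If $u_\theta=u_c$, then $m=2$ and $\partial_1u_c\in x_1^\sigma\PP_{k-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Assertion 1 we add the relations
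\begin{align*}
\|u-u_\eta\|^2&=\|u_c-u_\eta\|^2-\langle\zeta+g,u-u_c\rangle+\|u-u_c\|^2,\\
\kappa H^2(u)&\geq\kappa H^2(u_c)+\langle\zeta,u-u_c\rangle,\\
\RVL_\theta(u)&\geq\langle g,u-u_c\rangle .
\end{align*}
This gives $\I_\theta(u)\geq E+\|u-u_c\|^2$, and we take $u=u_\theta$.

For Assertion 2, note that the right-hand side of \eqref{scal} equals $\langle\zeta,u_c\rangle=q\kappa H^2(u_c)$. By \eqref{poinc} this forces $m=2$ and $\RVL_\theta(u_c)=0$. If $\RVL_\theta\equiv0$, the Euler--Lagrange equation would read $2(u_\eta-u_c)=\zeta$, contrary to $g\neq0$. So Proposition \ref{prop_block} gives $\nabla^{2,\sigma}u_c\in\PP_{k-2}$, and \eqref{inv} completes the proof.
\end{proof}

\subsection{Necessity of the growth condition}

\begin{theorem}\label{thm_nec}
Let $N\geq2$, and let $A$ be a system of bounds which violates \eqref{G}. For every nonzero $u_c\in C_c^\infty(Q)$ there is $u_\eta\in C_c^\infty(Q)$ such that
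\[
\inf_{\theta\in\T_A}\|u_\theta-u_c\|=0,\qquad\text{while }u_\theta\neq u_c\text{ for all }\theta\in\Theta .
\]
In particular, $\mathcal T$ has no solution on $\T_A$, nor on the unconstrained ground $\Theta$.
\end{theorem}

The proof rests on two lower bounds. The first one applies the method of averaged Taylor polynomials (see \cite{DS}) to the auxiliary fields. We abbreviate
\[
d_{k,\rho}(h):=\min_{P\in\PP_{k-2}}\|h-P\|_{L^1(Q_\rho)}.
\]

\begin{lemma}\label{lem_chain}
Let $k\geq2$, $0<\rho\leq1$ and $L>0$. Suppose that $\alpha_k=+\infty$, and that $p_j=1$ and $\alpha_j\geq L(2\rho)^j/j!$ for $0\leq j<k$. Then
\[
\RVL_\theta(u)\geq2^{-N}L\,d_{k,\rho}(\nabla^{m,\sigma}u)\qquad\text{for all }u\in H_0^m(Q).
\]
\end{lemma}

\begin{proof}
Only fields with $v_{k-1}=0$ matter in \eqref{RVL}. Suppose first that the fields are smooth on the closure of a cube $Q'\subset Q_\rho$. For $x,y\in Q'$ put $z:=x-y$, and write $v[z^j]$ for the contraction of the last $j$ indices of $v$ with $z$. The function
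\[
\psi(t):=\sum_{j=0}^{k-2}\frac{(1-t)^j}{j!}\,v_j(y+tz)[z^j]
\]
satisfies $\psi(1)=v_0(x)$, while $\psi(0)=:P_y(x)$ is a polynomial in $x$ of degree at most $k-2$. Since $v_{k-1}=0$,
\[
\psi'(t)=\sum_{j=1}^{k-1}\frac{(1-t)^{j-1}}{(j-1)!}\,e_j(y+tz)[z^j].
\]
All components of $z$ are at most $\rho$ in modulus. Integrating first in $x$ if $t\geq1/2$, and first in $y$ otherwise, we find
\[
\frac1{|Q'|}\int_{Q'}\int_{Q'}\big|e_j\big((1-t)y+tx\big)\big|_{\ell^1}\,dx\,dy\leq2^N\|e_j\|_{L^1(Q')}.
\]
Hence the average $P$ of $P_y$ over $y\in Q'$ satisfies
\[
\|v_0-P\|_{L^1(Q')}\leq2^N\sum_{j=1}^{k-1}\frac{\rho^j}{(j-1)!}\|e_j\|_{L^1(Q')}\leq2^N\sum_{j=1}^{k-1}\frac{(2\rho)^j}{j!}\|e_j\|_{L^1(Q')}.
\]

For $BV$ fields we apply this to their mollifications on $Q'\Subset Q_\rho$. The mollification of $e_j$ has $L^1(Q')$ norm at most $|e_j|_1$. We let the mollification radius tend to zero, and then let $Q'$ increase to $Q_\rho$. The coefficients of $P$ converge, because they are averages of the $v_j$ against fixed polynomials. Since $\nabla^{m,\sigma}u=v_0+e_0$, we arrive at
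\[
d_{k,\rho}(\nabla^{m,\sigma}u)\leq2^N\sum_{j=0}^{k-1}\frac{(2\rho)^j}{j!}|e_j|_1\leq\frac{2^N}L\sum_{j=0}^{k-1}\alpha_j|e_j|_1 .\qedhere
\]
\end{proof}

The second bound is where $N\geq2$ is used: it compares the half derivatives in two different directions.

\begin{lemma}\label{lem_corner}
Let $N\geq2$, $k\geq2$ and $\rho,b\in(0,1]$, and put $\Omega:=(0,\rho b^2)\times(0,\rho)^{N-1}$. Then
\[
\|u\|_{L^1(\Omega)}\leq36\,k^2e^{4k\sqrt b}\,d_{k,\rho}(\nabla^{2,1/2}u)\qquad\text{for all }u\in H_0^2(Q).
\]
\end{lemma}

\begin{proof}
We use a classical growth estimate of Bernstein type: a polynomial $S$ of one variable and of degree at most $n$ satisfies
\begin{equation}\label{bern}
\max_{[-b,1]}|S|\leq(n+1)^2e^{2n\sqrt b}\int_0^1|S|\,dt .
\end{equation}
To see this, let $L_l$ be the Legendre polynomials shifted to $[0,1]$. They satisfy $|L_l|\leq1$ on $[0,1]$, and Laplace's integral formula gives $|L_l(-t)|\leq(\sqrt t+\sqrt{1+t})^{2l}\leq e^{2l\sqrt t}$ for $t\geq0$. Then \eqref{bern} follows from the expansion $S=\sum_{l\leq n}(2l+1)\big(\int_0^1SL_l\,dt\big)L_l$.

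Let $d:=d_{k,\rho}(\nabla^{2,1/2}u)$ and $h:=\partial_1u\in H_0^1(Q)$. Since $c_{1/2}\geq1/2$, each function $\II_i^{1/2}\partial_ih$ is within $2d$ of $\PP_{k-2}$ in $L^1(Q_\rho)$. Applying $\II_i^{1/2}$ and using \eqref{inv}, we find $P_1,P_2\in\PP_{k-2}$ with
\begin{equation}\label{two}
\|h-\sqrt{x_i}\,P_i\|_{L^1(Q_\rho)}\leq4d,\qquad i=1,2.
\end{equation}

Fix $x'=(x_2,\dots,x_N)\in(0,\rho)^{N-1}$, and consider
\[
S(t):=2\rho t\big[\sqrt\rho\,t\,P_1(\rho t^2,x')-\sqrt{x_2}\,P_2(\rho t^2,x')\big].
\]
This polynomial has degree at most $2k-2$. The term containing $P_1$ is even in $t$, and the term containing $P_2$ is odd. The substitution $x_1=\rho t^2$ and \eqref{bern} therefore give
\begin{align*}
\int_0^{\rho b^2}|\sqrt{x_1}P_1|\,dx_1&=\int_0^b\frac{|S(t)+S(-t)|}2\,dt\leq4k^2e^{4k\sqrt b}\int_0^1|S|\,dt\\
&=4k^2e^{4k\sqrt b}\int_0^\rho|\sqrt{x_1}P_1-\sqrt{x_2}P_2|\,dx_1 .
\end{align*}
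We integrate in $x'$ and use \eqref{two}, to obtain $\|h\|_{L^1(\Omega)}\leq4d+32k^2e^{4k\sqrt b}d$. Finally $\|u\|_{L^1(\Omega)}\leq\|h\|_{L^1(\Omega)}$, because $u$ vanishes on $\{x_1=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_nec}]
As \eqref{G} fails, there are $\e,a>0$ such that, for infinitely many $k$,
\[
A_{k,j}\geq a\,e^{\e k}\e^j/j!\qquad\text{for all }0\leq j<k .
\]
Apply Proposition \ref{prop_exp} with $m=2$ and $w=u_c$, and let $C$, $c$ and $w_{k,0}$ be as given there. Fix
\[
\rho:=\min\{\e,1\}/2,\qquad0<\lambda<\min\{\e,c\}.
\]
Choose $b\in(0,1]$ so small that $4\sqrt b<\lambda$ and that the set $\Omega$ of Lemma \ref{lem_corner} does not meet $\supp u_c$. Take any nonzero $g\in C_c^\infty(\Omega)$, and define $u_\eta\in C_c^\infty(Q)$ by \eqref{pair}.

Let $\theta_k$ be the parameter with $m=2$, $\sigma=1/2$, $s=0$, all $p_j=1$, and
\[
\alpha_j:=e^{\lambda k}(2\rho)^j/j!\quad(0\leq j<k),\qquad\alpha_k:=+\infty .
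\]
It belongs to $\T_A$ for infinitely many $k$. By Lemmas \ref{lem_chain} and \ref{lem_corner}, for all large $k$ and all $u\in H_0^2(Q)$,
\[
\RVL_{\theta_k}(u)\geq\frac{e^{(\lambda-4\sqrt b)k}}{36\cdot2^Nk^2}\|u\|_{L^1(\Omega)}\geq\langle g,u\rangle .
\]
On the other hand, $w_{k,0}\to u_c$ in $H_0^2(Q)$, and $\RVL_{\theta_k}(w_{k,0})\leq Ce^{(\lambda-c)k}\to0$ by \eqref{expo}. Hence $\I_{\theta_k}(w_{k,0})\to E$, and Assertion 1 of Lemma \ref{lem_pair} gives $u_{\theta_k}\to u_c$ in $L^2(Q)$.

Suppose that $u_\theta=u_c$ for some $\theta\in\Theta$. By Assertion 2 of Lemma \ref{lem_pair}, $\partial_1u_c$ is real analytic in $Q$. It has compact support, so it vanishes. Then $u_c=0$, which is a contradiction.
\end{proof}

\subsection{Optimal orders can be arbitrarily large}
The next result shows that Theorem \ref{main} cannot be reduced to a box chosen independently of the data.

\begin{proposition}\label{prop_large}
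Let $N\geq1$, let $A$ be a system of bounds, and let $n\geq4N$ be an integer. There is a smooth training pair such that $u_\theta=u_c$ for some $\theta\in\T_A$, and every $\theta\in\Theta$ with $u_\theta=u_c$ has $r_2\geq n$. For this pair the MAV on $\mathbb B_T$ is positive whenever $T<n$.
\end{proposition}

\begin{proof}
Let $u_c:=x_1^{n-4N}\prod_ix_i^2(1-x_i)^2$, a polynomial of degree $n$. Let $g:=\tau\partial_1^{n+1}\phi$, with $\tau>0$ and $0\neq\phi\in C_c^\infty(Q)$. Then $g\neq0$ and $\langle g,u_c\rangle=0$, and we define $u_\eta$ by \eqref{pair}.

Take $\theta\in\T_A$ with $m=2$, $\sigma=1$, $k=n$, all $p_j=1$, positive weights, and $\alpha_k=+\infty$. For $u\in H_0^2(Q)$ and $P\in\PP_{n-2}$ we have
\[
\langle g,u\rangle=\tau\int_Q\partial_1^{n-1}\phi\,(\partial_1^2u-P)\,dx .
\]
So Lemma \ref{lem_chain} with $\rho=1$ gives $\RVL_\theta\geq\langle g,\cdot\rangle$ if $\tau$ is small. Also $\RVL_\theta(u_c)=0$ by \eqref{upper}. Assertion 1 of Lemma \ref{lem_pair}, with $w=u_c$, now yields $u_\theta=u_c$.

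Conversely, if $u_\theta=u_c$ for any $\theta\in\Theta$, then $\partial_1u_c\in x_1^\sigma\PP_{k-2}$. Since $\partial_1u_c$ has degree $n-1$ and $\sigma\leq1$, this forces $k\geq n$. The last claim follows because the MAV is attained on the closure of $\mathbb B_T$.
\end{proof}

\subsection{The box without its integer limits}
It remains to prove the first statement of Theorem \ref{main2}.

\begin{theorem}\label{thm_box}
Let $N\geq1$ and $T\geq2$. There is a training pair in $H_0^2(Q)\times H_0^2(Q)$ whose MAV on $\mathbb B_T$ is zero and is not attained.
\end{theorem}

We need a strict inequality between total variations of different orders.

\begin{lemma}\label{lem_strict}
If $0\neq u\in H_0^2(Q)$ and $0\leq\sigma<1$, then $|\nabla^{2,\sigma}u|_1<|\nabla^2u|_1$.
\end{lemma}

\begin{proof}
Let $\delta:=1-\sigma$, and let $\varphi_a(x):=(x-a)^{\delta-1}/\Gamma(\delta)$ for $x>a$ and $\varphi_a(x):=0$ otherwise. For $0<a<b<1$, direct integration and the concavity of $t^\delta$ give
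\begin{align*}
\Gamma(1+\delta)\|\varphi_a-\varphi_b\|_{L^1(0,1)}&=2(b-a)^\delta+(1-b)^\delta-(1-a)^\delta\\
&\leq(b-a)^\delta+(1-b)^\delta\leq2^{1-\delta}.
\end{align*}
Let $0\neq w\in L^1(0,1)$ have mean zero. Its positive and negative parts both have mass $\|w\|_{L^1}/2$, so
\[
\II^\delta w=\frac2{\|w\|_{L^1}}\int_0^1\!\!\int_0^1w^+(a)\,w^-(b)\,(\varphi_a-\varphi_b)\,da\,db .
\]
Therefore
\[
\|\II^\delta w\|_{L^1}\leq\frac{2^{-\delta}}{\Gamma(1+\delta)}\|w\|_{L^1},
\]
and the constant is less than one by \eqref{gamma}. Each function $\partial_i\partial_ju$ has mean zero on almost every segment of $Q$ in the $i$-th direction. We apply the estimate on these segments, integrate, sum over $i$ and $j$, and use $c_\sigma\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_box}]
For $\sigma\in[0,1]$ let $\theta_\sigma$ be the parameter with $m=2$, $k=1$, $s=0$, $\alpha=(T,+\infty)$ and $p=(1,1)$. It lies in $\mathbb B_T$ when $\sigma<1$. At $\sigma=1$ the full regularization term is
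\[
J(u):=T|\nabla^2u|_1+\kappa H^2(u).
\]
Fix $w\in H_0^2(Q)\setminus H^3(Q)$, and let $w_n$ minimize $n\|u-w\|^2+J(u)$ over $H_0^2(Q)$. Then $J(w_n)\leq J(w)$, and $w_n\to w$ in $L^2(Q)$. The set
\[
Z:=\{u\in H_0^3(Q):\ \kappa H^3(u)\leq J(w)\}
\]
is closed in $L^2(Q)$ and does not contain $w$. So we may fix $n$ with $w_n\notin Z$, and in particular $w_n\neq0$. Put
\[
u_c:=w_n,\qquad u_\eta:=w_n+n(w-w_n).
\]
The optimality of $w_n$ says that $2(u_\eta-u_c)$ is a subgradient of $J$ at $u_c$, that is, $u_{\theta_1}=u_c$. By Proposition \ref{prop_block} and Lemma \ref{lem_stab}, $u_{\theta_\sigma}\to u_c$ as $\sigma\nearrow1$. Hence the MAV on $\mathbb B_T$ is zero.

Suppose that $u_\theta=u_c$ for some $\theta\in\mathbb B_T$. Writing \eqref{scal} for $\theta$ and for $\theta_1$, we get
\begin{equation}\label{last}
\RVL_\theta(u_c)+q\kappa H^m(u_c)=T|\nabla^2u_c|_1+q\kappa H^2(u_c).
\end{equation}

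\underline{Case 1:} $m\geq3$. The right-hand side of \eqref{last} is at most $qJ(w)$. By \eqref{poinc} we obtain $u_c\in Z$, which is false.

\underline{Case 2:} $m=2$. Here $\sigma<1$ and $\alpha_0\leq T$. So \eqref{triv} and Lemma \ref{lem_strict} give $\RVL_\theta(u_c)<T|\nabla^2u_c|_1$, which contradicts \eqref{last}.
\end{proof}

\end{document}
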